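\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\IA}{I_{\alpha}^{\mathrm{A}}}

\title{First-Order Lower Bounds for Computing\\ the Input-Constrained Petz-Augustin Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the Blahut-Arimoto rate $\log(n)/T$ is optimal among deterministic first-order methods for computing the Petz-Augustin capacity under general linear input constraints, provided that the number of inputs $n$ is polynomially large in the number of queries $T$.
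Specifically, let $\alpha\in(0,1]$ and $n\geq(c_0T/\alpha)^{14}$, where $c_0$ is an absolute constant.
We construct a polytope, defined by at most $\sqrt n$ linear equations, on which every deterministic algorithm that queries $T$ exact gradients of the Petz-Augustin and Petz-R\'enyi information has worst-case error $\Omega(\log(n)/T)$.
Entropic mirror descent matches this bound up to an absolute constant.
The hard instances are finite classical channels, and the case $\alpha=1$ is the constrained Shannon capacity.
An error of $\Omega(1/T)$ remains when the constrained capacity is at most $2$.
Hence, for $\alpha\in[1/2,3/4)$, the H\"older-smooth guarantee of Chu, Tseng, and Li (2026) becomes unattainable for such algorithms once the capacity is replaced by the constrained capacity.
For $\alpha\in(1/2,1]$, the lower bound extends to randomized algorithms if the gradients may have inverse-polynomial errors.
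\end{abstract}

\section{Introduction}

The Blahut-Arimoto algorithm \cite{Arimoto1972,Blahut1972} has been the standard way to compute the capacity of a discrete memoryless channel since 1972.
For a channel with $n$ inputs, its error after $T$ iterations is at most $\log(n)/T$.
Each iteration uses the channel only through one gradient of the mutual information.

In the study of error exponents, the mutual information gives way to the Augustin information of order $\alpha$ \cite{Augustin1978,Nakiboglu2019}.
Its counterpart for classical-quantum (CQ) channels is the Petz-Augustin information \cite{Cheng2022}.
When the codewords must meet cost or composition constraints, this quantity is maximized over a subset of the probability simplex \cite{Nakiboglu2019,Vazquez2026}.

Chu, Tseng, and Li \cite{Chu2026} gave two algorithms for the unconstrained Petz-Augustin capacity.
The first exploits the H\"older smoothness of the exponentiated Petz-R\'enyi information and has error $O(T^{1-1.5/\alpha})$ for $\alpha\in[1/2,1)$.
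The second is of Blahut-Arimoto type and has error at most $\log(n)/T$ for $\alpha\in(1/2,1)$.
The first therefore has the better exponent when $\alpha<3/4$.
The authors observe that the second approach carries over to linear input constraints, and they leave open whether the first does.

We show that, under such constraints, no deterministic first-order method improves on the Blahut-Arimoto rate by more than a constant factor when $n$ is polynomially large in $T/\alpha$.

\subsection{Problem Formulation}

Let $\W$ be a CQ channel from $\{1,\dots,n\}$ to the set $\mathcal D_d$ of $d\times d$ density matrices.
We call $\W$ \emph{classical} if all its outputs are diagonal.
For a state $A$ and a positive semidefinite matrix $Q$, let
\[
D_\alpha(A\|Q)\coloneqq\frac{\log\Tr[A^\alpha Q^{1-\alpha}]}{\alpha-1}\quad(0<\alpha<1),
\qquad
D_1(A\|Q)\coloneqq\Tr[A(\log A-\log Q)],
\]
with the value $+\infty$ when the expression is undefined.
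Let $\cP$ be a nonempty polytope in the probability simplex $\Delta_n$.
The Petz-Augustin information and the constrained Petz-Augustin capacity are
\begin{equation}\label{eq:def}
\IA(p,\W)\coloneqq\min_{Q\in\mathcal D_d}\sum_{j=1}^np[j]D_\alpha(\W(j)\|Q),
\qquad
C_{\W,\alpha}(\cP)\coloneqq\max_{p\in\cP}\IA(p,\W).
\end{equation}

An algorithm knows $n$, $\alpha$, and $\cP$, and its computation is free.
It learns about $\W$ only through the following \emph{first-order oracle}.
For $v\in\R_+^n$, define
\[
Q(v)\coloneqq\Big(\sum_{j=1}^nv[j]\W(j)^\alpha\Big)^{1/\alpha},
\qquad
\sD(v)[j]\coloneqq D_\alpha(\W(j)\|Q(v)).
\]
The minimizer in \eqref{eq:def} equals $Q(\hat p)$ for a reweighting $\hat p$ of $p$, which we call the \emph{tilt} of $p$ (Lemma~\ref{lem:tilt}).
On a query $p\in\Delta_n$, which need not lie in $\cP$, the oracle returns
\begin{equation}\label{eq:oracle}
\cO(p)\coloneqq\big(\sD(p),\sD(\hat p)\big).
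\end{equation}

The vector $\sD(\hat p)$ is the gradient of $\IA(\cdot,\W)$ along the simplex \cite{Cheng2022}, and $\IA(p,\W)=\inner{p}{\sD(\hat p)}$.
The inner minimization is thus solved exactly and at no charge.
For $\alpha<1$, the vector $\sD(p)$ determines the value and gradient of the H\"older-smooth objective $\tilde g^{\mathrm R}_\alpha(p)=\Tr[Q(p)]$ of \cite{Chu2026}, because
\[
\nabla\tilde g^{\mathrm R}_\alpha(p)=\alpha^{-1}\exp\big((\alpha-1)\sD(p)\big),
\qquad
\tilde g^{\mathrm R}_\alpha(p)=\alpha\inner{p}{\nabla\tilde g^{\mathrm R}_\alpha(p)}.
\]
The same is then true of the Petz-R\'enyi information $\frac{\alpha}{\alpha-1}\log\tilde g_\alpha^{\mathrm R}$.
The model contains both algorithms of \cite{Chu2026}, and it allows momentum, line searches, and dual updates for the constraints.

\subsection{Main Results}

Throughout, $c_0$ and $c_1$ are absolute constants, and the lower bounds assume $n\geq(c_0T/\alpha)^{14}$.

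\subsubsection{Deterministic Algorithms with an Exact Oracle}

For every $\alpha\in(0,1]$, Theorem~\ref{thm:main} gives an explicit polytope on which every deterministic algorithm with $T$ queries has error at least $c_1\log(n)/T$ for some classical channel.
The bound holds even if the algorithm only has to estimate the value of the capacity.
Together with the guarantee for entropic mirror descent, it shows that the minimax error is $\Theta(\log(n)/T)$, with constants independent of $\alpha$ (Corollary~\ref{cor:minimax}).

The hardness does not come from a large optimal value.
The error is still $\Omega(1/T)$ on instances with $C_{\W,\alpha}(\cP)\leq2$.
For $\alpha\in[1/2,3/4)$ and bounded optimal value, the constrained problem is therefore polynomially harder than the unconstrained one (Corollary~\ref{cor:holder}).

The construction has two parts.
First, the constraints link $T+1$ separate subchannels into a chain, so that the best use of one subchannel determines which inputs of the next one matter.
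Second, we prevent the algorithm from looking ahead along the chain.
This is the main difficulty: mutual information is analytic in the interior of the simplex, so it cannot be modified away from the queries while being kept fixed near them.
We view a channel as a random vector and change only the dependence between groups of its coordinates.
A suitable coupling changes the constrained capacity while preserving all earlier oracle answers exactly (Lemma~\ref{lem:hide}).

\subsubsection{Randomized Algorithms with an Inexact Oracle}

For $\alpha\in(1/2,1]$, Theorem~\ref{thm:random} gives the same lower bound for randomized algorithms, provided that the oracle may err by $T^{-5}n^{-1/28}/(2\alpha-1)$ in each coordinate.

\section{Related Work}

He, Saunderson, and Fawzi \cite{He2024} analyzed classical and quantum Blahut-Arimoto algorithms through relative smoothness and handled general linear constraints by a primal-dual method.
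Chu, Tseng, and Li \cite{Chu2025,Chu2026} extended the relative smoothness property to the Petz-Augustin information.
For the unconstrained capacity, Lai and Cheng \cite{Lai2026} and Chu and Li \cite{ChuLi2026} obtained $O(1/T)$ rates for all $\alpha\in(0,1)$; the latter bound is $(2-\alpha)\log(n)/(\alpha T)$.
Sutter et al.\ \cite{Sutter2015} applied a fast gradient method to a smoothed dual of the cost-constrained Shannon capacity problem, at a cost proportional to $1/\varepsilon$ for accuracy $\varepsilon$.
All of these results are upper bounds.
We are not aware of an earlier oracle lower bound for the constrained capacity, even for $\alpha=1$.

The closest lower bounds concern abstract function classes.
Dragomir et al.\ \cite{Dragomir2022} showed that relative smoothness alone does not permit acceleration, using a prox function built for that purpose.
Aguirre and Ostrovskii \cite{Aguirre2026} proved an $\Omega(1/T)$ bound for deterministic methods on convex functions that are smooth relative to the negative entropy, when $n=\Omega(T^2)$.
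Their hard functions are smoothed maxima of affine functions, so their result does not exclude faster methods that exploit the structure of a channel.
It also leaves a gap of $\log n$.
Our hard functions are the information functions of actual channels, and our bound has no such gap.
On the other hand, we need a larger $n$ and a proper subpolytope, so we do not close their gap on the full simplex.
In a different oracle model, Diakonikolas and Kornowski \cite{Diakonikolas2026} proved a nearly tight bound of about $1/\varepsilon$ matrix-vector products for packing and covering linear programs.

Several of our tools are standard.
The resisting oracle is due to Nemirovski and Yudin \cite{Nemirovski1983}.
The chain is a fractional form of pointer chasing \cite{Papadimitriou1984}, and we encode the pointers by graphs of polynomials, as in the designs of Nisan and Wigderson \cite{Nisan1994}.
The randomized bound follows the usual argument that each query exposes one link of a random chain; see, e.g., \cite{Woodworth2016}.

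\section{Preliminaries}

This section collects the basic facts about the oracle and states the matching upper bound.

\subsection{Notations}

Logarithms are natural, and scalar functions act on vectors coordinatewise.
We write $h(p)=\inner{p}{\log p}$ for the negative entropy and $B_h$ for its Bregman divergence, which is the relative entropy.
For a random variable $X\geq0$ with $\E X=1$, let
\[
S_\rho(X)\coloneqq\frac{\log\E[X^\rho]}{\rho-1}\quad(\rho>1),\qquad S_1(X)\coloneqq\E[X\log X].
\]
This is a R\'enyi divergence, so it is nondecreasing in $\rho$ and at most $\log\sup X$.
We set $r\coloneqq1/\alpha$.

As an intermediate step, we use classical channels with a continuous output space.
For these, states are probability densities and the trace is the integral.
The channels in the theorems have finite output alphabets.

\subsection{Tilts and Direct Sums}

A vector $v\in\R^n_+$ is a \emph{tilt} of $p\in\R_+^n$ if it has the same support as $p$ and, on this support,
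\begin{equation}\label{eq:tilt}
v[j]=p[j]\exp\big((1-\alpha)\sD(v)[j]\big).
\end{equation}
The next lemma is the known fixed-point characterization of the Augustin mean \cite{Nakiboglu2019,ChengNakiboglu2024,Chu2025}.
Appendix~\ref{app:prelim} gives a proof that also covers our continuous-output channels.

\begin{lemma}\label{lem:tilt}
Let $\alpha\in(0,1]$.
Every $p\in\R_+^n$ has exactly one tilt $\hat p$.
If $p\in\Delta_n$, then $Q(\hat p)$ is the unique minimizer in \eqref{eq:def}.
\end{lemma}

In particular, \eqref{eq:oracle} makes sense for every $p\in\R_+^n$.

Let $\W=\bigoplus_k\W_k$ be a direct sum of classical channels, that is, the summands have disjoint inputs and disjoint outputs.
Write $p^{(k)}$ for the block of $p$ that belongs to $\W_k$.
Since $Q(v)$ is block diagonal, equation \eqref{eq:tilt} splits into blocks.
Hence
\begin{equation}\label{eq:blocks}
\text{the $k$th block of $\cO(p)$ is the answer of the oracle of $\W_k$ at $p^{(k)}$.}
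\end{equation}
Moreover, if $p\in\Delta_n$ has block masses $w[k]=\|p^{(k)}\|_1$, then
\begin{equation}\label{eq:sum}
\IA(p,\W)=-h(w)+\sum_{k:\,w[k]>0}w[k]\,\IA\big(p^{(k)}/w[k],\W_k\big).
\end{equation}
To see this, write $Q=\bigoplus_kw'[k]Q_k$ with states $Q_k$, use $D_\alpha(A\|sQ_k)=D_\alpha(A\|Q_k)-\log s$, and note that $w'=w$ is optimal.

\subsection{Mirror Descent under Constraints}

Delete the inputs that no point of $\cP$ uses.
Entropic mirror descent on $\cP$ starts at the minimizer $p_1$ of $h$ over $\cP$ and iterates
\begin{equation}\label{eq:emd}
p_{t+1}=\operatorname*{arg\,min}_{p\in\cP}\ -\inner{\sD(\hat p_t)}{p}+\ell B_h(p,p_t),
\end{equation}
where $\ell=1$ for $\alpha\in[1/2,1]$ and $\ell=2$ for $\alpha\in(0,1/2)$.
Each iteration uses one query.

\begin{lemma}\label{lem:upper}
For every $\alpha\in(0,1]$, CQ channel $\W$, and nonempty polytope $\cP\subseteq\Delta_n$, the iterates \eqref{eq:emd} satisfy
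\[
C_{\W,\alpha}(\cP)-\IA(p_{T+1},\W)\leq\frac{\ell\log n}{T}.
\]
\end{lemma}

For $\alpha\geq1/2$, this follows from \cite{Chu2026,He2024,Lu2018}.
Appendix~\ref{app:prelim} gives the details and adds the case $\alpha<1/2$.

\section{Constructing Channels with Separated Capacities}
\label{sec:construction}

This section constructs the polytope and pairs of channels that differ in only one summand.
First, Lemma~\ref{lem:sandwich} bounds the Augustin information of a channel described by a random vector.
Second, Lemma~\ref{lem:average} shows that averaging over independent coordinates loses little information.
Finally, Lemma~\ref{lem:gap} separates the constrained capacities within each pair.

Fix $c_0=e^{24}$ and $c_1=1/5376$; we have not optimized these constants.
Let $\alpha\in(0,1]$, $\gamma\in(0,1]$, $T\geq1$, and $n\geq(c_0T/\alpha)^{14}$.
Set
\[
L\coloneqq T+1,\qquad \lambda\coloneqq\frac{\log n}{84}\geq4,\qquad K\coloneqq8Le^{\lambda},
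\]
and let $q$ be the power of two in $[8KL/\alpha,16KL/\alpha)$.
Since $T/\alpha\leq n^{6/84}/c_0$, we have $L<n^{6/84}$ and $q<512(T/\alpha)^2n^{1/84}\leq n^{13/84}$.
Therefore,
\begin{equation}\label{eq:params}
q\geq8KL/\alpha\geq64L^2n^{1/84},\qquad Lq^6<n,\qquad Lq^2<\sqrt n.
\end{equation}

Let $\cF$ be the set of the $q^4$ polynomials of degree at most three over the field $\mathbb F_q$, and let $\cM\coloneqq\mathbb F_q^2$.
The graph $J(f)\subseteq\cM$ of $f\in\cF$ has $q$ points, and the graphs of distinct polynomials share at most three points.
Let $\cX\coloneqq\cF\times\cM$, so that $|\cX|=q^6$.

\subsection{Channels from Random Vectors}

A \emph{profile of level $\kappa$} is a random vector $a\in[1/4,K]^{\cX}$ such that
\[
\E[a_x]=1\quad\text{and}\quad S_r(a_x)=\kappa\qquad\text{for all }x\in\cX.
\]
Necessarily $\kappa\leq\log K$.
A profile defines a classical channel $\W_a$ with input alphabet $\cX$.
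Its output space is the probability space of $a$, and $\W_a(x)$ has density $a_x^r/\E[a_x^r]$.
Since $\W_a(x)^\alpha=e^{-(1-\alpha)\kappa}a_x$, the map $\sD$ of this channel is, for $v\neq0$,
\begin{equation}\label{eq:Da}
\sD_a(v)[x]=
\begin{cases}
r\kappa-\dfrac1{1-\alpha}\log\E\big[a_x\inner va^{r-1}\big],&\alpha<1,\\[2mm]
\kappa-\E\big[a_x\log\inner va\big],&\alpha=1.
\end{cases}
\end{equation}
All entries of $\sD_a(0)$ are $+\infty$.
We denote the oracle of $\W_a$ by $\cO_a$.

\begin{lemma}\label{lem:sandwich}
For every profile $a$ of level $\kappa$ and every distribution $y$ on $\cX$,
\[
\kappa-S_r(\inner ya)\leq\IA(y,\W_a)\leq\kappa-S_1(\inner ya).
\]
\end{lemma}

\begin{proof}
For $\alpha=1$, both bounds are equalities by \eqref{eq:Da}.
Let $\alpha<1$.
For every probability density $\sigma$,
\[
D_\alpha(\W_a(x)\|\sigma)=\kappa-\frac1{1-\alpha}\log\E[a_x\sigma^{1-\alpha}].
\]
The inequalities of Jensen and H\"older give
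\[
\sum_xy[x]\log\E[a_x\sigma^{1-\alpha}]\leq\log\E[\inner ya\sigma^{1-\alpha}]\leq\alpha\log\E[\inner ya^r]=(1-\alpha)S_r(\inner ya),
\]
which proves the lower bound.
Since $\E[a_x]=1$, Jensen's inequality also gives $\log\E[a_x\sigma^{1-\alpha}]\geq(1-\alpha)\E[a_x\log\sigma]$.
Taking $\sigma=\inner ya$ and averaging over $x$ proves the upper bound.
\end{proof}

The information thus falls short of $\kappa$ to the extent that $\inner ya$ fluctuates.
Independent coordinates keep this shortfall small.

\begin{lemma}\label{lem:average}
Let $\bar X$ be the average of $q$ independent random variables in $[0,K]$, each with mean $1$ and variance at most $K/4$.
Then $S_r(\bar X)\leq1/(8L)$.
\end{lemma}

\begin{proof}
Let $\rho=2/\alpha\geq\max\{r,2\}$, and note that $\rho K/q\leq1$.
Since $e^z\leq1+z+z^2$ for $z\leq1$,
\[
\E[\bar X^\rho]\leq\E\big[e^{\rho(\bar X-1)}\big]\leq\Big(1+\frac{\rho^2K}{4q^2}\Big)^q\leq\exp\Big(\frac{\rho^2K}{4q}\Big).
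\]
Using $\rho-1\geq\rho/2$ and \eqref{eq:params}, we get $S_r(\bar X)\leq S_\rho(\bar X)\leq K/(\alpha q)\leq1/(8L)$.
\end{proof}

An \emph{exit} is a set $J\subseteq\cM$ that is either empty or the graph of a polynomial in $\cF$.
For $f\in\cF$ and an exit $J$, a profile $a$ is an \emph{$(f,J)$-trap} if it has the following two properties.
\begin{enumerate}
\item[(T1)] There is an event $B$ with $\Pr(B)=1/K$ and $\E[a_{(f,m)}\mathbf 1_B]\geq1/4$ for all $m\notin J$.
\item[(T2)] If $J\neq\emptyset$, then $S_r\big(q^{-1}\sum_{m\in J}a_{(f,m)}\big)\leq1/(8L)$.
\end{enumerate}
Informally, the inputs $(f,m)$ with $m\notin J$ crowd onto one small set of outputs, while the inputs in the exit do not.

\subsection{The Constraint Set}

Split the $n$ inputs into $L$ \emph{layers}, each a copy of $\cX$, and $n-Lq^6\geq1$ \emph{idle} inputs.
For $p\in\Delta_n$, write the block of $p$ in layer $k$ as $p^{(k)}=(\gamma/L)y_k$, and regard $y_k$ as a measure on $\cF\times\cM$.
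Let $\cP$ be the set of $p\in\Delta_n$ that satisfy
\begin{align}
y_1(\cF\times\cM)&=y_1(\{0\}\times\cM)=1,\label{eq:source}\\
y_k(\cF\times\{m\})&=\frac1q\sum_{f:\,m\in J(f)}y_{k+1}(\{f\}\times\cM)\qquad(1\leq k<L,\ m\in\cM).\label{eq:link}
\end{align}
These are $2+Tq^2\leq\sqrt n$ linear equations.
Summing \eqref{eq:link} over $m$ shows that every $y_k$ is a probability distribution.
The equations then say that the point $m$ in layer $k$ is distributed as a uniformly random point on the graph of the polynomial in layer $k+1$.

A \emph{path} is a sequence $f_1,\dots,f_{L+1}$ in $\cF$ with $f_1=f_{L+1}=0$.
Every path gives a point of $\cP$: let $y_k$ be uniform on $\{f_k\}\times J(f_{k+1})$, and put the remaining mass $1-\gamma$ on an idle input.

\begin{lemma}\label{lem:gap}
Fix a path and profiles $a^1,\dots,a^{L-1},a^+,a^-$ of a common level $\kappa$.
Suppose that $a^k$ is an $(f_k,J(f_{k+1}))$-trap for $k<L$, that $a^+$ is an $(f_L,J(f_{L+1}))$-trap, and that $a^-$ is an $(f_L,\emptyset)$-trap.
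Let $\W_{\mathrm{idle}}$ send all idle inputs to one output letter, and define
\[
\W^\pm\coloneqq\W_{\mathrm{idle}}\oplus\W_{a^1}\oplus\dots\oplus\W_{a^{L-1}}\oplus\W_{a^\pm}.
\]
Then $C_{\W^\pm,\alpha}(\cP)\leq\log2+\gamma\log n$, and
\[
C_{\W^+,\alpha}(\cP)-C_{\W^-,\alpha}(\cP)\geq\frac{2c_1\gamma\log n}{T}.
\]
\end{lemma}

\begin{proof}
Every $p\in\cP$ has block masses $w=(1-\gamma,\gamma/L,\dots,\gamma/L)$.
Let $\bar C\coloneqq-h(w)+\gamma\kappa$.
By \eqref{eq:sum} and Lemma~\ref{lem:sandwich}, both capacities are at most
\[
\bar C\leq\log2+\gamma\log(LK)\leq\log2+\gamma\log n.
\]

For $\W^+$, consider the point of $\cP$ given by the path.
Equation \eqref{eq:sum}, Lemma~\ref{lem:sandwich}, and (T2) yield
\begin{equation}\label{eq:high}
C_{\W^+,\alpha}(\cP)\geq\bar C-\frac{\gamma}{8L}.
\end{equation}

For $\W^-$, let $p\in\cP$ be arbitrary.
Write $a^L=a^-$ and $J_L=\emptyset$, and let $J_k=J(f_{k+1})$ for $k<L$.
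Define the mass on the path and the trapped mass by
\[
\zeta_k\coloneqq y_k(\{f_k\}\times\cM),\qquad\theta_k\coloneqq y_k\big(\{f_k\}\times(\cM\setminus J_k)\big).
\]
For $k<L$, summing \eqref{eq:link} over $m\in J_k$ gives
\[
\zeta_k-\theta_k\leq y_k(\cF\times J_k)=\sum_{f\in\cF}\frac{|J(f)\cap J(f_{k+1})|}{q}\,y_{k+1}(\{f\}\times\cM)\leq\zeta_{k+1}+\frac3q.
\]
Since $\zeta_1=1$ and $\zeta_L=\theta_L$, we obtain $\sum_{k=1}^L\theta_k\geq1-3L/q\geq1/2$.

Let $B_k$ be the event in (T1) for $a^k$.
Apply the Gibbs variational inequality $S_1(X)\geq\E[X\phi]-\log\E[e^\phi]$ with $\phi=\lambda\mathbf 1_{B_k}$.
It gives
\[
S_1(\inner{y_k}{a^k})\geq\frac{\lambda\theta_k}4-\log\Big(1+\frac{e^\lambda-1}{K}\Big)\geq\frac{\lambda\theta_k}4-\frac1{8L}.
\]
The sum of these bounds over $k$ is at least $(\lambda-1)/8$.
By \eqref{eq:sum} and Lemma~\ref{lem:sandwich},
\begin{equation}\label{eq:low}
C_{\W^-,\alpha}(\cP)\leq\bar C-\frac{\gamma(\lambda-1)}{8L}.
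\end{equation}
By \eqref{eq:high} and \eqref{eq:low}, the two capacities differ by at least
\[
\frac{\gamma(\lambda-2)}{8L}\geq\frac{\gamma\lambda}{32T}=\frac{2c_1\gamma\log n}{T}.\qedhere
\]
\end{proof}

\section{Hiding the Traps from the Oracle}

This section shows that $T$ queries cannot tell $\W^+$ from $\W^-$.
We keep the parameters and the polytope $\cP$ of Section~\ref{sec:construction}.

\subsection{Deterministic Algorithms}

Define the \emph{base profile} $a^0$ by
\begin{equation}\label{eq:base}
a^0_x\coloneqq Z_x+\frac K2\xi_x,\qquad Z_x\sim\mathrm{Uniform}[1/4,3/4],\qquad\xi_x\sim\mathrm{Bernoulli}(1/K),
\end{equation}
where all the variables are independent.
Each coordinate lies in $[1/4,K]$ and has mean $1$ and variance $1/48+(K-1)/4\leq K/4$.

The following lemma is the core of the argument.
It inserts a trap into the base profile without changing any earlier answer, and the exit can be chosen after the location $f$ is fixed.

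\begin{lemma}\label{lem:hide}
Let $0\leq s\leq T$ and $v_1,\dots,v_s\in\R_+^{\cX}$.
There is an $f\in\cF$ with the following property.
For every exit $J$, there is an $(f,J)$-trap $a$, of the same level as $a^0$, such that
\[
\cO_a(v_t)=\cO_{a^0}(v_t)\qquad\text{for }t=1,\dots,s.
\]
If $s=0$, then every $f\in\cF$ has this property.
\end{lemma}

By \eqref{eq:Da}, the oracle only sees the joint law of a single coordinate of $a$ and a few linear functions of $a$.
We split $a$ into columns $a_{(\cdot,m)}$ and condition on the contribution of each column to these linear functions.
The conditional laws of the columns can then be coupled in any way without affecting the answers.
An entropy bound finds an $f$ for which the bits $\xi_{(f,m)}$ remain random enough to be aligned by such a coupling.
Appendix~\ref{app:hide} contains the proof.

\begin{theorem}\label{thm:main}
Let $\alpha\in(0,1]$, $\gamma\in(0,1]$, $T\geq1$, and $n\geq(c_0T/\alpha)^{14}$.
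Let $\cP\subseteq\Delta_n$ be the polytope \eqref{eq:source}--\eqref{eq:link}, which is defined by at most $\sqrt n$ linear equations.
Consider any deterministic algorithm that makes at most $T$ queries to the oracle \eqref{eq:oracle} and returns a number $\hat C$.
Then there is a classical channel $\W$ with $n$ inputs and at most $6Tn$ outputs such that
\[
C_{\W,\alpha}(\cP)\leq\log2+\gamma\log n
\qquad\text{and}\qquad
\big|\hat C-C_{\W,\alpha}(\cP)\big|\geq\frac{c_1\gamma\log n}{T}.
\]
\end{theorem}

\begin{proof}
We may assume that the algorithm makes exactly $T$ queries $p_1,\dots,p_T$.
By \eqref{eq:blocks}, we can answer each query block by block.
The idle block is always answered according to $\W_{\mathrm{idle}}$.

\emph{The resisting oracle.}
Set $f_1=0$.
On receiving $p_t$, proceed as follows.
\begin{enumerate}
\item Apply Lemma~\ref{lem:hide} to $p_1^{(t+1)},\dots,p_t^{(t+1)}$, and call the resulting polynomial $f_{t+1}$.
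\item Choose an $(f_t,J(f_{t+1}))$-trap $a^t$, of the same level as $a^0$, whose oracle agrees with $\cO_{a^0}$ at $p_1^{(t)},\dots,p_{t-1}^{(t)}$.
It exists by the choice of $f_t$ in the previous round, or by the case $s=0$ if $t=1$.
\item Answer layer $k$ using $a^k$ if $k\leq t$, and using $a^0$ if $k>t$.
\end{enumerate}
After round $T=L-1$, the polynomial $f_L$ is fixed, and layer $L$ has only been answered using $a^0$.
By the choice of $f_L$, there are an $(f_L,J(0))$-trap $a^+$ and an $(f_L,\emptyset)$-trap $a^-$, of the same level as $a^0$, whose oracles agree with $\cO_{a^0}$ at $p_1^{(L)},\dots,p_T^{(L)}$.
Hence all $T$ answers are the exact answers for both channels $\W^\pm$ of Lemma~\ref{lem:gap}.

\emph{Reduction to finitely many outputs.}
Let $\psi(z)=z^{r-1}$ if $\alpha<1$ and $\psi(z)=\log z$ if $\alpha=1$.
Consider one of the traps $a$ above, used in layer $k$, with the event $B$ from (T1).
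Let $\mathcal V$ consist of the nonzero vectors among $p_1^{(k)},\dots,p_T^{(k)}$ and their tilts for $\W_a$.
Form the list of bounded random variables
\[
\mathbf 1_B,\qquad a_x,\qquad a_x\psi(a_x),\qquad a_x\mathbf 1_B,\qquad a_x\psi(\inner va)\qquad(x\in\cX,\ v\in\mathcal V).
\]
If the exit is nonempty, add $\bar a\psi(\bar a)$, where $\bar a$ is the average in (T2).
The list has at most $(2T+3)q^6+2$ entries.

The mean of a bounded random vector lies in the convex hull of its range.
By Carath\'eodory's theorem, some probability measure on at most $(2T+3)q^6+3$ sample points gives all these variables the same expectations.
Under this measure, $a$ is still a trap with the same level, location, and exit.
By \eqref{eq:Da}, $\sD_a$ is unchanged on $\mathcal V$.
The old tilts therefore still satisfy \eqref{eq:tilt}, so the oracle answers are unchanged.
After this replacement in every layer, $\W^\pm$ have at most $L((2T+3)q^6+3)+1\leq6Tn$ outputs.

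The algorithm returns the same $\hat C$ for $\W^+$ and $\W^-$.
By Lemma~\ref{lem:gap}, its error is at least $c_1\gamma\log(n)/T$ for one of them.
\end{proof}

The same bound applies to the optimization error of an algorithm that returns a point of $\cP$ after $T-1$ queries, since one more query evaluates $\IA$ at that point.
Likewise, $T\geq2$ queries suffice to run $T-1$ iterations of \eqref{eq:emd} and evaluate the last iterate.
Taking $\gamma=1$ in Theorem~\ref{thm:main} and using Lemma~\ref{lem:upper}, we obtain the minimax rate.

\begin{corollary}\label{cor:minimax}
Let $\alpha\in(0,1]$, $T\geq2$, and $n\geq(c_0T/\alpha)^{14}$.
Then
\[
\frac{c_1\log n}{T}\leq\sup_{\cP}\,\inf_{\hat C}\,\sup_{\W}\,\big|\hat C-C_{\W,\alpha}(\cP)\big|\leq\frac{4\log n}{T},
\]
where $\cP$ ranges over nonempty polytopes in $\Delta_n$, $\hat C$ over deterministic algorithms with at most $T$ queries, and $\W$ over CQ channels with $n$ inputs.
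The same holds if $\W$ ranges over classical channels only.
\end{corollary}

Taking instead $n=\lceil(c_0T/\alpha)^{14}\rceil$ and $\gamma=1/\log n$ gives instances with $C_{\W,\alpha}(\cP)\leq2$ and error at least $c_1/T$.
Letting $T\to\infty$ proves the following.

\begin{corollary}\label{cor:holder}
Fix $\alpha\in(0,1]$, $\beta>1$, $b\geq0$, and a nondecreasing function $F:\R_+\to\R_+$.
No deterministic algorithm estimates $C_{\W,\alpha}(\cP)$ from $T$ queries with error at most
\[
F\big(C_{\W,\alpha}(\cP)\big)\,\log(n)^b\,T^{-\beta}
\]
for all $n$ and $T$, all polytopes $\cP$, and all classical channels $\W$.
\end{corollary}

For $\cP=\Delta_n$ and $\alpha\in[1/2,3/4)$, a bound of exactly this form does hold, with $\beta=1.5/\alpha-1$, $b=0.5/\alpha$, and an exponential $F$ \cite[Corollary~4.4]{Chu2026}.

\subsection{Randomized Algorithms}

A \emph{$\delta$-accurate oracle} for $\W$ is a map that, at each query, agrees with \eqref{eq:oracle} in every infinite entry and differs from it by at most $\delta$ in every finite entry.

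\begin{theorem}\label{thm:random}
Let $\alpha\in(1/2,1]$, let $\gamma$, $T$, $n$, and $\cP$ be as in Theorem~\ref{thm:main}, and let
\[
\delta\coloneqq\frac{T^{-5}n^{-1/28}}{2\alpha-1}.
\]
For every randomized algorithm with at most $T$ queries, there are a finite classical channel $\W$ with $C_{\W,\alpha}(\cP)\leq\log2+\gamma\log n$ and a $\delta$-accurate oracle for $\W$ such that
\[
\Pr\Big(\big|\hat C-C_{\W,\alpha}(\cP)\big|\geq\frac{c_1\gamma\log n}{T}\Big)\geq\frac25.
\]
\end{theorem}

The proof, given in Appendix~\ref{app:random}, draws the path at random.
The restriction $\alpha>1/2$ enters through the stability of the tilt, which we derive from the contraction factor $(1-\alpha)/\alpha$ used in \cite[Lemma~5.1]{Chu2026}.

\section{Remarks}

The lower bounds concern the oracle \eqref{eq:oracle}.
They do not apply to methods that inspect the output states or use Hessians.
We also do not know whether randomization helps when the oracle is exact.

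The number of constraints in our construction grows polynomially with $T$.
Our results therefore say nothing about the unconstrained problem or about a single cost constraint.
It remains open how many constraints are needed to force the rate $\log(n)/T$, and how far the exponent $14$ can be lowered.

Finally, the prefactor in Corollary~\ref{cor:holder} depends on the constrained capacity.
The unconstrained capacity of our channels is at least $\log L$, so we do not exclude faster rates whose prefactor is exponential in the unconstrained capacity.

\appendix

\section{Proofs of Lemmas~\ref{lem:tilt} and~\ref{lem:upper}}
\label{app:prelim}

\begin{proof}[Proof of Lemma~\ref{lem:tilt}]
For $\alpha=1$, the tilt is $p$ itself, and the second claim follows from the identity
\[
\sum_jp[j]D_1(\W(j)\|R)=\sum_jp[j]D_1(\W(j)\|Q(p))+D_1(Q(p)\|R).
\]

Let $\alpha<1$ and $p\neq0$.
Equation \eqref{eq:tilt} reads
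\begin{equation}\label{eq:tilt2}
p[j]=v[j]\Tr[\W(j)^\alpha Q(v)^{1-\alpha}].
\end{equation}
The right-hand side is homogeneous of degree $r$ in $v$, so we may assume $p\in\Delta_n$.
We may also delete the inputs outside the support of $p$.

Following \cite{ChengNakiboglu2024}, consider the function $\inner p{\log v}-\alpha\log\Tr[Q(v)]$ on the positive orthant.
It is invariant under scaling of $v$ and tends to $-\infty$ at the boundary of the simplex.
It therefore has a maximizer $v$, which we scale so that $\Tr[Q(v)]=1$.
The stationarity condition at $v$ is \eqref{eq:tilt2}, so a tilt exists.

Now let $v$ be any tilt.
Summing \eqref{eq:tilt2} over $j$ gives $\Tr[Q(v)]=1$.
For a state $R$, set
\[
z[j]\coloneqq\frac{\Tr[\W(j)^\alpha R^{1-\alpha}]}{\Tr[\W(j)^\alpha Q(v)^{1-\alpha}]},
\qquad\text{so that}\qquad
\frac{\log z[j]}{1-\alpha}=\sD(v)[j]-D_\alpha(\W(j)\|R).
\]
By \eqref{eq:tilt2} and H\"older's inequality,
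\begin{equation}\label{eq:z}
\inner pz=\Tr[Q(v)^\alpha R^{1-\alpha}]\leq1,
\end{equation}
with equality only if $R=Q(v)$.
Jensen's inequality then gives $\inner p{\log z}<0$ for every $R\neq Q(v)$.
Thus $Q(v)$ is the unique minimizer in \eqref{eq:def}, and \eqref{eq:tilt2} determines $v$ from it.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
Let $g=-\IA(\cdot,\W)$, which is convex.
We claim that
\begin{equation}\label{eq:relsmooth}
g(p')-g(p)+\inner{\sD(\hat p)}{p'-p}\leq\ell B_h(p',p)
\end{equation}
for all $p,p'\in\Delta_n$ such that $p$ has full support.
This is \cite[Lemma~5.3]{Chu2026} for $\alpha\in[1/2,1)$.
For $\alpha=1$, the left-hand side equals $D_1(Q(p')\|Q(p))$, so \eqref{eq:relsmooth} is the data-processing inequality \cite{He2024}.
For $\alpha<1/2$, define $z$ as in the previous proof with $v=\hat p$ and $R=Q(\hat{p}')$.
By the Gibbs variational inequality and \eqref{eq:z}, the left-hand side of \eqref{eq:relsmooth} equals
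\[
\frac{\inner{p'}{\log z}}{1-\alpha}\leq\frac{B_h(p',p)+\log\inner pz}{1-\alpha}\leq2B_h(p',p).
\]

After the deletion of unused inputs, $\cP$ contains a point of full support.
Since $h$ has infinite slope at the boundary of the simplex, all iterates have full support.
For a convex function satisfying \eqref{eq:relsmooth}, \cite[Theorem~3.1]{Lu2018} gives
\[
g(p_{T+1})-g(p)\leq\frac{\ell B_h(p,p_1)}{T}\qquad\text{for all }p\in\cP.
\]
Finally, the optimality of $p_1$ gives $\inner{\nabla h(p_1)}{p-p_1}\geq0$, so $B_h(p,p_1)\leq h(p)-h(p_1)\leq\log n$.
\end{proof}

\section{Proof of Lemma~\ref{lem:hide}}
\label{app:hide}

Let $\mathcal V$ consist of $v_1,\dots,v_s$ and their tilts for $\W_{a^0}$.
For $m\in\cM$, the \emph{$m$th column} of a vector in $\R^{\cX}$ is its restriction to $\cF\times\{m\}$.
Let $P_m$ be a matrix whose rows form an orthonormal basis of the span of the $m$th columns of the vectors in $\mathcal V$.
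It has $t_m\leq2T$ rows and $q^4$ columns.
Define
\[
u_m\coloneqq P_ma^0_{(\cdot,m)}.
\]
The vectors $u_m$ are independent.
For every $v\in\mathcal V$, the inner product $\inner v{a^0}$ is a fixed linear function of $u\coloneqq(u_m)_{m\in\cM}$.

\paragraph{Step 1: Choosing $f$.}
Write $\mathrm I(\cdot\,;\cdot)$ for mutual information and $\mathrm H$ for differential entropy.
We claim that
\begin{equation}\label{eq:mi}
\mathrm I(\xi_{(\cdot,m)};u_m)\leq T\log(18Kq^4)\qquad\text{for every }m.
\end{equation}
This is trivial if $t_m=0$.
Otherwise, the covariance matrix of $u_m$ is at most $K/4$ times the identity, so
\[
\mathrm H(u_m)\leq\frac{t_m}2\log\frac{2\pi eK}4.
\]
By the Cauchy-Binet formula, the squared maximal minors of $P_m$ sum to $1$.
Hence some $t_m\times t_m$ submatrix $P'$ satisfies $(\det P')^2\geq q^{-4t_m}$.
Conditioning on the coordinates of $Z_{(\cdot,m)}$ that do not correspond to columns of $P'$, we get
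\[
\mathrm H(u_m\mid\xi_{(\cdot,m)})=\mathrm H(P_mZ_{(\cdot,m)})\geq\log|\det P'|+t_m\log\frac12\geq-\frac{t_m}2\log(4q^4).
\]
Subtracting the two bounds and using $2\pi e<18$ proves \eqref{eq:mi}.

The bits $\xi_{(f,m)}$ are independent, so $\sum_f\mathrm I(\xi_{(f,m)};u_m)\leq\mathrm I(\xi_{(\cdot,m)};u_m)$.
Sum over the $q^2$ values of $m$ and average over the $q^4$ values of $f$.
It follows that some $f$ satisfies
\begin{equation}\label{eq:light}
\sum_{m\in\cM}\mathrm I(\xi_{(f,m)};u_m)\leq\frac{T\log(18Kq^4)}{q^2}\leq\frac Tq\leq\frac1{8K}.
\end{equation}
Here we used \eqref{eq:params}, which gives $K\leq q/16$ and $q\geq256$, and hence $\log(18Kq^4)\leq\log(2q^5)\leq q$.
If $s=0$, then every $f$ satisfies \eqref{eq:light}.

Fix such an $f$, and let $\varphi_m(u_m)\coloneqq\Pr(\xi_{(f,m)}=1\mid u_m)$.
Let $\mathrm d(\varphi)$ be the relative entropy of $\mathrm{Bernoulli}(\varphi)$ with respect to $\mathrm{Bernoulli}(1/K)$.
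Then $\E[\mathrm d(\varphi_m)]=\mathrm I(\xi_{(f,m)};u_m)\leq1/(8K)$.
The function $\mathrm d$ is nonnegative, it vanishes together with its derivative at $1/K$, and $\mathrm d''\geq K$ on $(0,1/K]$.
Thus $\mathrm d(\varphi)\geq\frac K2(1/K-\varphi)_+^2$.
The Cauchy-Schwarz inequality gives $\E[(1/K-\varphi_m)_+]\leq1/(2K)$, that is,
\begin{equation}\label{eq:overlap}
\E\big[\min\{\varphi_m,1/K\}\big]\geq\frac1{2K}\qquad\text{for every }m.
\end{equation}

\paragraph{Step 2: Coupling the columns.}
Given an exit $J$, generate $a$ as follows.
\begin{enumerate}
\item Draw $u$ from its law under $a^0$.
\item Independently of $u$, draw independent uniform variables $U$ and $(U_m)_{m\in J}$ on $[0,1]$.
Set $U_m\coloneqq U$ for $m\notin J$.
\item Set $\xi'_m\coloneqq\mathbf 1\{U_m\leq\varphi_m(u_m)\}$ for every $m$.
\item Using fresh independent randomness for each $m$, draw $a_{(\cdot,m)}$ from the conditional law of $a^0_{(\cdot,m)}$ given $P_ma^0_{(\cdot,m)}=u_m$ and $\xi_{(f,m)}=\xi'_m$.
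\end{enumerate}

Given $u$, the bit $\xi'_m$ is $\mathrm{Bernoulli}(\varphi_m(u_m))$.
So, given $u$, the column $a_{(\cdot,m)}$ has the conditional law of $a^0_{(\cdot,m)}$ given $u_m$.
Since the columns of $a^0$ are independent, this is also the conditional law of $a^0_{(\cdot,m)}$ given $u$.
Hence, for each $m$, the pair $(a_{(\cdot,m)},u)$ has the same law as $(a^0_{(\cdot,m)},u)$.

In particular, $P_ma_{(\cdot,m)}=u_m$ almost surely for all $m$.
For $v\in\mathcal V$, the inner product $\inner va$ is therefore the same linear function of $u$ as $\inner v{a^0}$.
We conclude that $a_x$ has the same law as $a_x^0$ for every $x\in\cX$, and that
\begin{equation}\label{eq:samelaw}
(a_x,\inner va)\ \text{has the same law as}\ (a^0_x,\inner v{a^0})\qquad\text{for all }x\in\cX,\ v\in\mathcal V.
\end{equation}

\paragraph{Step 3: Verifying the claims.}
Since its coordinates have the same laws as those of $a^0$, the vector $a$ is a profile of the same level.
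By \eqref{eq:Da} and \eqref{eq:samelaw}, $\sD_a=\sD_{a^0}$ on $\mathcal V$.
The tilt of $v_t$ for $\W_{a^0}$ therefore satisfies \eqref{eq:tilt} for $\W_a$ as well.
By Lemma~\ref{lem:tilt}, it is the tilt of $v_t$ for $\W_a$.
This proves $\cO_a(v_t)=\cO_{a^0}(v_t)$.

For (T1), let $B\coloneqq\{U\leq1/K\}$.
We have $a_{(f,m)}\geq(K/2)\xi'_m$ almost surely.
For $m\notin J$, inequality \eqref{eq:overlap} gives
\[
\E[a_{(f,m)}\mathbf 1_B]\geq\frac K2\Pr\big(U\leq\min\{\varphi_m,1/K\}\big)\geq\frac14.
\]
For (T2), the columns with $m\in J$ are generated from independent variables, so Lemma~\ref{lem:average} applies to $(a_{(f,m)})_{m\in J}$.
\qed

\section{Proof of Theorem~\ref{thm:random}}
\label{app:random}

In this appendix, we replace every $Z_x$ in \eqref{eq:base} by the constant $1/2$, so that all output spaces are finite.
For $f\in\cF$ and an exit $J$, obtain $a^{f,J}$ from $a^0$ by replacing the bits $\xi_{(f,m)}$ with $m\notin J$ by one common $\mathrm{Bernoulli}(1/K)$ bit, independent of the others.
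This is an $(f,J)$-trap of the same level as $a^0$.
Indeed, (T1) holds for the event that the common bit equals $1$, and (T2) follows from Lemma~\ref{lem:average}.

Let $\eta\coloneqq20L^2/q^4$, which is at most $1/2$.
Call $f$ \emph{light} for $v\in\R_+^{\cX}$ if both $v$ and its tilt for $\W_{a^0}$ put at most an $\eta$ fraction of their mass on $\{f\}\times\cM$.
For each $v$, at most $2/\eta$ polynomials fail to be light.

\paragraph{Step 1: A light trap changes the answer by at most $\delta$.}
Let $a=a^{f,J}$ and $\varepsilon\coloneqq8K\eta$.
By \eqref{eq:params}, $\varepsilon\leq20L/q^3\leq T^{-5}n^{-1/28}$.

Suppose that $w\in\R_+^{\cX}\setminus\{0\}$ puts at most an $\eta$ fraction of its mass on $\{f\}\times\cM$.
Let $X$ be the sum of $w[x]a_x$ over the inputs $x$ outside $\{f\}\times\cM$.
Then $X\geq\|w\|_1/8$ and $0\leq\inner wa-X\leq K\eta\|w\|_1$, so
\[
X\leq\inner wa\leq e^\varepsilon X.
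\]
The same holds for $a^0$, and for each $x$, the pair $(a_x,X)$ has the same law under both profiles.
By \eqref{eq:Da},
\begin{equation}\label{eq:close}
\|\sD_a(w)-\sD_{a^0}(w)\|_\infty\leq r\varepsilon\leq\delta.
\end{equation}
Formula \eqref{eq:Da} also shows that, for nonzero vectors $w$ and $w'$ with the same support,
\begin{equation}\label{eq:lip}
\|\sD_a(w')-\sD_a(w)\|_\infty\leq r\max_{x:\,w[x]>0}\Big|\log\frac{w'[x]}{w[x]}\Big|.
\end{equation}

Now let $f$ be light for $v\neq0$.
Let $w$ and $w'$ be the tilts of $v$ for $\W_{a^0}$ and $\W_a$, respectively, and let $\tau\coloneqq\|\sD_a(w')-\sD_{a^0}(w)\|_\infty$.
By \eqref{eq:tilt}, the maximum in \eqref{eq:lip} is at most $(1-\alpha)\tau$.
Combining \eqref{eq:close} and \eqref{eq:lip} gives $\tau\leq r(1-\alpha)\tau+r\varepsilon$, and hence $\tau\leq\varepsilon/(2\alpha-1)\leq\delta$.
Inequality \eqref{eq:close} also applies to $v$ itself.
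Thus $\cO_{a^0}(v)$ is within $\delta$ of $\cO_a(v)$ in every entry.
For $v=0$, the two answers coincide.

\paragraph{Step 2: Each query exposes one link.}
Draw $f_2,\dots,f_L$ independently and uniformly from $\cF$, and set $f_1=f_{L+1}=0$.
Form $\W^\pm$ as in Lemma~\ref{lem:gap} from the traps $a^{f,J}$, and choose one of the two channels by an independent fair coin.
In layer $k$, let the oracle return $\cO_{a^0}(p^{(k)})$ if $f_k$ is light for $p^{(k)}$, and the exact answer otherwise.
The idle block is answered exactly.
By Step~1, this oracle is $\delta$-accurate.

Consider an auxiliary run of the algorithm, with the same random seed, in which the $t$th query $p_t$ is answered by this oracle except that $\cO_{a^0}$ is always used in the layers $k>t$.
In this run, $p_t$ depends only on the seed and on $f_2,\dots,f_t$.
For $k>t$, the probability that $f_k$ is not light for $p_t^{(k)}$ is therefore at most $2/(\eta q^4)$.
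There are at most $L^2/2$ pairs $t<k\leq L$.
Hence, with probability at least $1-L^2/(\eta q^4)=19/20$, the polynomial $f_k$ is light for $p_t^{(k)}$ for all of these pairs.
On this event, induction on $t$ shows that the true run coincides with the auxiliary run.

The auxiliary run does not depend on the coin, because it always answers layer $L$ using $a^0$.
By Lemma~\ref{lem:gap}, its output has error at least $c_1\gamma\log(n)/T$ for at least one outcome of the coin.
So the true run has such an error with probability at least $19/40>2/5$.
By averaging, some fixed path and some fixed outcome of the coin attain this probability over the seed alone.
\qed

\end{document}
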